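\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Aexp}{\mathcal{A}^{\exp}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Zc}{\mathcal{Z}}

\title{Robust utility maximization under convex portfolio constraints:\\
short proofs of existence and of the maximum principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Matoussi, Mezghani and Mnif that robust utility with a discounted entropy penalty has a unique optimal consumption and terminal wealth, in a Brownian market with convex portfolio constraints. We assume a bounded discount rate, strictly concave utilities with uniform exponential moments over the admissible plans, and a lower bound on trading gains, which the original leaves implicit. The proof consists of two applications of It\^o's formula and Koml\'os' lemma. It uses neither optional decomposition nor a stability theorem for backward equations. One of the two computations also gives the dynamic maximum principle for smooth utilities with infinite slope at zero. Under a Slater condition, we construct the Lagrange multiplier and the pricing measure when the budget is defined by pricing measures with bounded moments.
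\end{abstract}

\noindent{\bf Key words:} robust utility, entropy penalty, quadratic BSDE, portfolio constraints, exponential weights, maximum principle.

\medskip
\noindent{\bf MSC Classification (2020):} 91G10, 93E20, 60H30.

\section{Introduction}

An investor who distrusts a reference model $P$ may evaluate a plan under every alternative model $Q$, add a penalty for the distance from $Q$ to $P$, and retain the worst result. This leads to the problem
\[
\sup_{p}\ \inf_{Q}\ \big\{\text{$Q$-expected utility of the plan $p$}+\text{penalty of $Q$}\big\}.
\]
Skiadas \cite{Sk} identified the criterion with a recursive utility when the penalty is a discounted relative entropy. Bordigoni, Matoussi and Schweizer \cite{BMS} solved the inner problem for unbounded data and described its value by a quadratic backward stochastic differential equation (BSDE). Faidi, Matoussi and Mnif \cite{FMM} treated the outer problem in a complete market, building on Duffie and Skiadas \cite{DuS} and El Karoui, Peng and Quenez \cite{EPQ}. Jeanblanc, Matoussi and Ngoupeyou \cite{JMN} allowed jumps. For a known model, convex portfolio constraints were studied by Cvitani\'c and Karatzas \cite{CK}.

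Matoussi, Mezghani and Mnif \cite{MMM} combined the robust criterion with such constraints. Their main results are the existence and uniqueness of an optimal plan (their Theorem 3.1) and a dynamic maximum principle (their Theorem 4.2). To show that a limit of affordable plans is affordable, they use a dual description of the budget, which rests on the optional decomposition theorem of F\"ollmer and Kramkov \cite{FK}. The treatment of convex constraints by Larsen and \v Zitkovi\'c \cite{LZ} also relies on that theorem. To pass to the limit in the criterion, \cite{MMM} uses a strict comparison theorem and a monotone stability theorem for the BSDE. Its maximum principle requires, in addition, the convergence of the worst-case densities of perturbed plans.

We replace these tools by two computations.

The first bounds the difference between the values of two plans from above and from below under \emph{one} measure. Strict concavity, semicontinuity and the derivative of the criterion follow, and no convergence of worst-case measures is needed. The upper bound is known: see \cite[Theorem 2]{JMN} and the appendix of \cite{MMM}. The lower bound comes from the exponential transform familiar from quadratic BSDEs \cite{Ko,BE}.

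The second shows that two portfolios can be mixed so as to earn a soft minimum of their gains, plus a bonus which measures the distance between them. A suitable minimizing sequence of portfolios is therefore Cauchy, and its limit finances the limiting plan. The mixing rule is the exponential weighting of online learning \cite{Vo,LW}. The idea of obtaining convergent stochastic integrals from an extremal sequence is due to Delbaen and Schachermayer \cite{DS}; see also Kardaras \cite{Ka}. The closure property itself is of a known type, and our contribution is its short proof. The concluding use of Koml\'os' lemma is the same as in \cite{MMM}.

Some conventions of \cite{MMM} have to be made precise, and we do so in Remark \ref{conv}. One auxiliary claim is proved only in a corrected form: the multiplier and the pricing measure exist for the dual budget constraint, but this constraint need not be equivalent to the trading constraint (Example \ref{counter}). Our proofs of the two main results do not use this claim.

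Section 2 sets up the problem and states the two-sided estimate. Section 3 proves existence and uniqueness. Section 4 deals with the multiplier and the maximum principle, and Section 5 gives two examples. The estimate and the maximum principle are proved in the Appendix.

\section{Problem formulation}

Let $W$ be a $d$-dimensional Brownian motion on $(\Omega,\Fc_T,P)$, with augmented filtration $(\Fc_t)_{0\le t\le T}$. A prime on a vector or matrix denotes transposition, and $\Ec$ is the stochastic exponential. The bond is constant. The $d$ risky assets have returns $b_t\,dt+\sigma_t\,dW_t$, where $b$ and $\sigma$ are progressive, $\sigma$ is invertible, and $\theta=\sigma^{-1}b$ satisfies $\int_0^T|\theta_t|^2dt<\infty$ a.s.

Fix a closed convex set $K\subset\R^d$ containing $0$, an initial wealth $x\ge0$ and a credit line $\ell\ge0$. Let $\Hc$ be the convex set of progressive $K$-valued processes $H$ (the amounts invested) such that $\int_0^T|\sigma_t'H_t|^2dt<\infty$ a.s.\ and
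\[
\Gamma^H_t:=\int_0^tH_s'\sigma_s(dW_s+\theta_s\,ds)\ \ge\ -(x+\ell),\qquad 0\le t\le T.
\]

We regard a consumption rate $c$ and a terminal wealth $\xi$ as one nonnegative progressive process $p$, called a \emph{plan}, with $p_t=c_t$ for $t<T$ and $p_T=\xi$. Let $\kappa$ be Lebesgue measure on $[0,T)$ plus a unit mass at $T$, and let $\mu=\kappa\otimes P$ on the progressive $\sigma$-field. Plans equal $\mu$-a.e.\ are identified. A plan is \emph{affordable} if
\[
C(p):=\int p\,d\kappa=\int_0^Tc_t\,dt+\xi\ \le\ x+\Gamma^H_T\qquad\text{for some }H\in\Hc .
\]

Preferences are given by constants $\alpha,\bar\alpha,\beta>0$, a discount rate $\delta$ and utility functions $U,\bar U$. (If $\alpha$ or $\bar\alpha$ is zero, delete the corresponding part of $p$ and of $\kappa$. The proofs are unchanged.) We assume:

\medskip
\noindent{\bf (A1)} $\delta$ is progressive, nonnegative and bounded.

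\noindent{\bf (A2)} $U$ and $\bar U$ are strictly increasing and strictly concave on $(0,\infty)$. At $0$ they are defined by their limits, which may be $-\infty$.

\medskip
Put $S^\delta_t=\exp(-\int_0^t\delta_s\,ds)$. Write $u=\alpha U$ at times $t<T$ and $u=\bar\alpha\bar U$ at time $T$, and set
\[
\Aexp=\Big\{p:\ \int e^{\gamma|u(p)|}d\mu<\infty\ \text{ for all }\gamma>0\Big\},
\qquad G(p)=\int S^\delta u(p)\,d\kappa .
\]
Since $u$ is monotone, $|u(r)|\le|u(p)|\vee|u(q)|$ whenever $r$ lies between $p$ and $q$. Thus $\Aexp$ is convex. For $p\in\Aexp$, Jensen's inequality shows that $\int|u(p)|\,d\kappa$ has all exponential moments.

The criterion is defined, as in \cite{MMM}, through the following result of \cite{BMS}. Under (A1), for each $p=(c,\xi)\in\Aexp$, the BSDE
\begin{equation}\label{bsde}
dY^p_t=\Big(\delta_tY^p_t-\alpha U(c_t)+\frac1{2\beta}|z^p_t|^2\Big)dt+(z^p_t)'dW_t,\qquad Y^p_T=\bar\alpha\bar U(\xi),
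\end{equation}
has a unique solution such that $\sup_t|Y^p_t|$ has all exponential moments and $E\int_0^T|z^p_t|^2dt<\infty$. The robust utility of $p$ is $J(p):=Y^p_0$. We use no other result on BSDEs.

Let $Z^p=\Ec(-\beta^{-1}\int(z^p)'dW)$. Equation \eqref{bsde} gives
\[
\beta\log Z^p_t=Y^p_0-Y^p_t+\int_0^t\big(\delta_sY^p_s-\alpha U(c_s)\big)ds,
\]
so $\sup_tZ^p_t$ has moments of all orders. Hence $Z^p$ is the density process of a probability $Q^p\sim P$, the worst-case model for $p$, and $L^2(P)$ embeds continuously in $L^1(Q^p)$.

\begin{Definition}
Let $\Ac=\Aexp$ or, more generally, let $\Ac$ be a convex subset of $\Aexp$ which is closed in $\Aexp$ under $\mu$-a.e.\ convergence. The set $\Ac(x)$ consists of the affordable plans in $\Ac$.
\end{Definition}

The set $\Ac(x)$ is convex, and the problem is
\begin{equation}\label{pb}
V(x)=\sup_{p\in\Ac(x)}J(p).
\end{equation}
For existence we assume:

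\medskip
\noindent{\bf (A3)} $\Ac(x)\neq\emptyset$, and $\sup_{p\in\Ac(x)}\int e^{\gamma|u(p)|}d\mu<\infty$ for every $\gamma>0$.

\begin{Remark}\label{conv}
These assumptions relate to those of \cite{MMM} as follows.

(i) Definition 2.1 there requires the exponentials of the utilities of the controls to form uniformly integrable families, and the proofs treat the class of controls as closed and convex. Assumption (A3) asks for the resulting moment bound on affordable plans only. If $\Ac=\Aexp$, then $\Ac(x)$ contains a constant plan whenever $x>0$ or the utilities are finite at $0$.

(ii) We read their hypothesis (H4) as requiring strict concavity, as their proof of uniqueness does. Their (H5) follows from monotonicity. We do not need their (H6) or the continuity of the support function of $K$.

(iii) No lower bound on wealth is written in \cite{MMM}, but one is necessary. Without it, for $d=1$, $K=\R$, $b=0$ and $\sigma=1$, every finite $\Fc_T$-measurable variable is a terminal gain \cite{Du}, and no plan in $\Aexp$ is optimal. Under the hypotheses of \cite{MMM}, fixing $\ell$ loses nothing. Indeed, their (3.5)--(3.6) provide measures $P^\nu\sim P$, nondecreasing $P^\nu$-integrable processes $A(\nu)\ge0$ and a constant $\ell$, such that each $\Gamma^H-A(\nu)$ is a local $P^\nu$-supermartingale and $\operatorname{ess\,inf}_\nu E_{P^\nu}[A_T(\nu)|\Fc_t]\le\ell$. If $\Gamma^H$ is bounded below by any constant, these are true supermartingales. If $H$ also finances $(c,\xi)$, then
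\[
x+\Gamma^H_t-\int_0^tc_s\,ds\ \ge\ -\operatorname*{ess\,inf}_\nu E_{P^\nu}[A_T(\nu)|\Fc_t]\ \ge\ -\ell,
\]
so that $H\in\Hc$.
\end{Remark}

The next estimate contains all that we need to know about $J$. Its proof is in Section \ref{app1}.

\begin{Proposition}\label{est}
Assume (A1) and (A2). Let $k=\beta^{-1}e^{T\|\delta\|_\infty}$ and $\phi(y)=(1-e^{-ky})/k$. For $p,q\in\Aexp$,
\begin{equation}\label{two}
E_{Q^p}\big[\phi\big(G(q)-G(p)\big)\big]\ \le\ J(q)-J(p)\ \le\ E_{Q^p}\big[G(q)-G(p)\big],
\end{equation}
and both expectations are finite.
\end{Proposition}

\section{The optimal plan}

We begin by showing that a limit of terminal gains is dominated by a terminal gain.

\begin{Lemma}\label{closed}
For every sequence $(\bar H^n)$ in $\Hc$ there is $H\in\Hc$ such that $\Gamma^H_T\ge\liminf_n\Gamma^{\bar H^n}_T$ a.s.
\end{Lemma}

\begin{proof}
Put $a=x+\ell$ and $F^H=\exp(-\Gamma^H)$, so that $0<F^H\le e^a$ for $H\in\Hc$. With $N=\Ec(-\int\theta'dW)$, the process $N(a+\Gamma^H)$ is a nonnegative local martingale starting at $a$. Since $\inf_tN_t>0$ a.s., the maximal inequality gives
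\begin{equation}\label{tight}
\lim_{r\to\infty}\ \sup_{H\in\Hc}P\Big(\sup_t|\Gamma^H_t|>r\Big)=0.
\end{equation}

\emph{First step: mixing two portfolios.} Given $H^1,H^2\in\Hc$, write $F^i=F^{H^i}$ and define their mixture by
\[
\hat H=wH^1+(1-w)H^2,\qquad w=\frac{F^1}{F^1+F^2}.
\]
At the point $(\Gamma^{H^1},\Gamma^{H^2})$, the function $(y_1,y_2)\mapsto-\log\frac{e^{-y_1}+e^{-y_2}}2$ has gradient $(w,1-w)$ and Hessian $-w(1-w)\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. It\^o's formula therefore yields
\begin{equation}\label{mix}
F^{\hat H}=\frac{F^1+F^2}{2}\,e^{-B},\qquad
B_t=\frac12\int_0^tw_s(1-w_s)\,|\sigma_s'(H^1_s-H^2_s)|^2ds .
\end{equation}
In particular $F^{\hat H}\le e^a$. As $K$ is convex, $\hat H\in\Hc$.

\emph{Second step: a minimizing sequence is Cauchy.} Let $f=\limsup_nF^{\bar H^n}_T$ and
\[
\Hc_n=\big\{H\in\Hc:\ E[(F^H_T-f)^+]\le1/n\big\},\qquad m_n=\inf_{H\in\Hc_n}E[F^H_T].
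\]
The sets $\Hc_n$ decrease. They are nonempty by bounded convergence, and stable under mixing by \eqref{mix}. Let $m\le e^a$ be the increasing limit of $m_n$. Choose $H^n\in\Hc_n$ with $E[F^n_T]\le m+1/n$, where $F^n=F^{H^n}$. For $j\ge n$, the mixture of $H^n$ and $H^j$ lies in $\Hc_n$, so the corresponding process $B^{n,j}$ satisfies
\[
E\Big[\frac{F^n_T+F^j_T}2\,\big(1-e^{-B^{n,j}_T}\big)\Big]\ \le\ m+\frac1n-m_n\ \longrightarrow\ 0 .
\]
On the event where both gains stay in $[-r,r]$, we have $(F^n_T+F^j_T)/2\ge e^{-r}$ and $w(1-w)\ge e^{-4r}/4$. Together with \eqref{tight}, this shows that
\[
\int_0^T|\sigma_t'(H^n_t-H^j_t)|^2dt\longrightarrow0\quad\text{in probability as }n,j\to\infty .
\]

Along a subsequence, $\sigma'H^n$ thus converges $dt\otimes dP$-a.e., and a.s.\ in $L^2[0,T]$, to a progressive process $\sigma'H$. Since $K$ is closed, $H$ is $K$-valued. The gains converge to $\Gamma^H$ uniformly in probability; for the drift, use the Cauchy--Schwarz inequality. Hence $H\in\Hc$ and $E[(F^H_T-f)^+]=0$, which is the claim.
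\end{proof}

We can now prove \cite[Theorem 3.1]{MMM}. We use Koml\'os' lemma in the form of \cite[Lemma A1.1]{DS}: given nonnegative measurable functions $f_n$ on a finite measure space, there are $g_n\in\operatorname{conv}(f_n,f_{n+1},\dots)$ converging a.e.\ to a $[0,\infty]$-valued function.

\begin{Theorem}\label{main}
Assume (A1), (A2) and (A3). Then $V(x)$ is finite, and problem \eqref{pb} has exactly one solution $p^*=(c^*,\xi^*)\in\Ac(x)$.
\end{Theorem}

\begin{proof}
Let $p\ne q$ in $\Aexp$, $0<s<1$ and $r=sp+(1-s)q$. By the upper bound in \eqref{two}, the strict concavity of $u$ and $Q^r\sim P$,
\[
sJ(p)+(1-s)J(q)-J(r)\ \le\ E_{Q^r}\big[sG(p)+(1-s)G(q)-G(r)\big]\ <\ 0 .
\]
So $J$ is strictly concave, and there is at most one solution.

By concavity and Koml\'os' lemma, there is a maximizing sequence $(p^n)$ in $\Ac(x)$ which converges $\mu$-a.e.\ to some $p^*$ with values in $[0,\infty]$. Let $\bar H^n$ finance $p^n$. Fatou's lemma and Lemma \ref{closed} give $H\in\Hc$ with
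\[
C(p^*)\ \le\ x+\liminf_n\Gamma^{\bar H^n}_T\ \le\ x+\Gamma^H_T .
\]
Thus $p^*$ is finite $\mu$-a.e.\ and affordable. By (A3) and Fatou's lemma it belongs to $\Aexp$, hence to $\Ac(x)$.

Finally, $u(p^n)\to u(p^*)$ a.e., and by (A3) also in $L^2(\mu)$. So $G(p^n)\to G(p^*)$ in $L^2(P)$, and \eqref{two} gives
\[
J(p^n)-J(p^*)\ \le\ E_{Q^{p^*}}\big[G(p^n)-G(p^*)\big]\ \longrightarrow\ 0 .
\]
Therefore $V(x)=J(p^*)$.
\end{proof}

\section{Duality and the maximum principle}

We first construct a multiplier for the dual budget constraint of \cite{MMM}. Let
\[
\delta^{supp}(y)=\sup_{h\in K}(-h'y),
\]
a sublinear, lower semicontinuous function with values in $[0,\infty]$. Every probability equivalent to $P$ is of the form $P^\nu$, with density process $Z^\nu=\Ec(-\int(\theta+\sigma^{-1}\nu)'dW)$. Put $A_T(\nu)=\int_0^T\delta^{supp}(\nu_t)\,dt$.

Fix $\eta,\bar\eta>1$ and $M\ge1$. We write the uniform moment bounds of \cite{MMM} as
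\[
\Zc=\big\{Z\ge0:\ E[Z]=1,\ E[Z^\eta]\le M,\ E[Z^{1-\bar\eta}]\le M\big\}.
\]
Elements of $\Zc$ are strictly positive. Let $\Pc^0$ be the set of $P^\nu$ with $Z^\nu_T\in\Zc$ and $E_{P^\nu}[A_T(\nu)]<\infty$, and let
\[
v(p)=\sup_{P^\nu\in\Pc^0}E_{P^\nu}\big[C(p)-A_T(\nu)\big].
\]

The following statement takes the place of Theorem 4.1 and Proposition 4.1 of \cite{MMM}. As is usual in robust duality (see Schied \cite{Sc}), we apply a minimax theorem. The version we need is in \cite[Chapter 6, Section 2]{AE}. Let $\Psi(y,p)$ be a real function on a product of convex sets, the first lying in a Hausdorff topological vector space. If $\Psi$ is concave in $p$, and convex with compact sublevel sets in $y$, then some $y^*$ satisfies $\sup_p\Psi(y^*,p)=\sup_p\inf_y\Psi(y,p)$.

\begin{Proposition}\label{mult}
Assume (A1), (A2), $\Pc^0\ne\emptyset$ and $x>v(0)$. Let $p^*$ maximize $J$ over $\{p\in\Aexp:v(p)\le x\}$. Then there are $\lambda>0$ and $\tilde P=P^{\nu^*}\in\Pc^0$ such that
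\[
v(p^*)=E_{\tilde P}\big[C(p^*)-A_T(\nu^*)\big]=x,
\]
and $p^*$ maximizes $J(p)-\lambda E_{\tilde P}[C(p)]$ over $\Aexp$.
\end{Proposition}

\begin{proof}
\emph{First step: the penalty as a function of the density.} For $y\in L^\eta(P)$, write $y_t=E[y|\Fc_t]=E[y]+\int_0^t\zeta_s'dW_s$ and set
\[
\rho(y)=E\int_0^T\delta^{supp}\big(-\sigma_t(\zeta_t+y_t\theta_t)\big)dt .
\]
For $y=Z^\nu_T$ the argument of $\delta^{supp}$ is $Z^\nu_t\nu_t$, so $\rho(y)=E_{P^\nu}[A_T(\nu)]$. This argument is linear in $y$. By the inequalities of Doob and Burkholder--Davis--Gundy, it converges in $dt\otimes dP$-measure when $y$ converges in $L^\eta$. Hence $\rho$ is sublinear and, by Fatou's lemma, lower semicontinuous. Being convex, it is weakly lower semicontinuous. The set $\Zc$ is convex, bounded and closed in $L^\eta$, so $\{sZ:0\le s\le1,\ Z\in\Zc\}$ is convex and weakly compact. Let $\Sigma$ be the part of this set on which $\rho$ is finite.

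\emph{Second step: minimax.} For $y\in\Sigma$ and bounded $p\in\Aexp$, put
\[
\Psi(y,p)=(1-E[y])\big(J(p)-J(p^*)\big)+E\big[y\,(x-C(p))\big]+\rho(y).
\]
We have $\inf_y\Psi(y,p)\le0$: take $y=0$ if $v(p)\le x$, and otherwise a density for which the budget is exceeded. The minimax theorem gives $y^*=sZ^{\nu^*}_T$, with $s\in[0,1]$ and $P^{\nu^*}\in\Pc^0$, such that $\Psi(y^*,p)\le0$ for all bounded $p\in\Aexp$. This inequality extends to all $p\in\Aexp$, because $C(p\wedge n)\uparrow C(p)$, and $J(p\wedge n)\to J(p)$ by \eqref{two} and monotone convergence.

A small positive constant plan has $v(p)<x$, which excludes $s=1$. The plan $p^*+1$ lies in $\Aexp$, since
\begin{equation}\label{shift}
u(z)\le u(z+1)\le u(z\vee1)+u(2)-u(1).
\end{equation}
The upper bound in \eqref{two} gives $J(p^*)<J(p^*+1)$, which excludes $s=0$. With $\lambda=s/(1-s)$ and $\tilde P=P^{\nu^*}$ we obtain
\[
J(p)+\lambda\big(x-E_{\tilde P}[C(p)-A_T(\nu^*)]\big)\le J(p^*),\qquad p\in\Aexp .
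\]
At $p=p^*$ the factor multiplying $\lambda$ is at least $x-v(p^*)\ge0$. It must therefore vanish, and both assertions follow.
\end{proof}

\begin{Remark}
The maximizer in Proposition \ref{mult} exists and is unique if (A3) holds for $\{p\in\Aexp:v(p)\le x\}$ in place of $\Ac(x)$. The proof is that of Theorem \ref{main}, with Fatou's lemma instead of Lemma \ref{closed}. The proposition applies to problem \eqref{pb} whenever the two sets coincide. Example \ref{counter} shows that they may differ.
\end{Remark}

For the maximum principle we add:

\medskip
\noindent{\bf (A4)} $U$ and $\bar U$ are $C^1$ on $(0,\infty)$, and $U'(0+)=\bar U'(0+)=\infty$.

\medskip
For $p\in\Aexp$ set $\pi^p=Z^pS^\delta u'(p)$, with the conventions $u'(0)=\infty$ and $\infty\cdot0=0$. This is the utility gradient in the sense of \cite{DuS}.

\begin{Theorem}\label{mp}
Assume (A1), (A2) and (A4).

(i) A plan $p^*\in\Ac(x)$ solves \eqref{pb} if and only if $\int\pi^{p^*}(q-p^*)\,d\mu\le0$ for all $q\in\Ac(x)$.

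(ii) Let $\lambda>0$, let $\tilde P\sim P$ have density process $\tilde Z$, and let $p^*=(c^*,\xi^*)\in\Aexp$ satisfy $E_{\tilde P}[C(p^*)]<\infty$. Write $Z^*=Z^{p^*}$. Then $p^*$ maximizes $J(p)-\lambda E_{\tilde P}[C(p)]$ over $\Aexp$ if and only if
\begin{equation}\label{foc}
\begin{aligned}
\bar\alpha Z^*_TS^\delta_T\,\bar U'(\xi^*)&=\lambda\tilde Z_T&&P\text{-a.s.},\\
\alpha Z^*_tS^\delta_t\,U'(c^*_t)&=\lambda\tilde Z_t&&dt\otimes dP\text{-a.e.}
\end{aligned}
\end{equation}
\end{Theorem}

The proof is in Section \ref{app2}. Any maximizer in (ii) has finite expected cost, as comparison with a constant plan shows. So the ``only if'' part gives \cite[Theorem 4.2]{MMM}, whose proof also takes its perturbations in $\Aexp$. Here $\lambda$ and $\tilde P$ are arbitrary. In particular, under (A4), the triple $(p^*,\lambda,\tilde P)$ of Proposition \ref{mult} satisfies \eqref{foc}.

\section{Examples}

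\begin{Example}[Admissible classes]
The bounded utility $\psi(z)=\sqrt z/(1+\sqrt z)$ satisfies (A2) and (A4), and for $U=\bar U=\psi$ assumption (A3) holds with $\Ac=\Aexp$. For $U=\bar U=\log$, (A3) requires a smaller class. One may fix constants $M_n$ and take
\[
\Ac=\Big\{p:\ \int(p^n+p^{-n})\,d\mu\le M_n\ \text{ for all }n\ge1\Big\},
\]
where the exponents are powers. This class is convex and closed, so Theorem \ref{main} applies as soon as it contains an affordable plan.
\end{Example}

\begin{Example}[The two budget constraints can differ]\label{counter}
Take $K=\{0\}$, $x>0$, $\alpha=0$, $\bar U=\psi-\psi(x)$ and $\Ac=\Aexp$. Then $\delta^{supp}=0$, $P\in\Pc^0$ and $v(0)=0$. The solution of \eqref{pb} is $\xi^*=x$, for which $Y=0$ and $Z^*=1$. Thus \eqref{foc} forces $\tilde Z_T=S^\delta_T/E[S^\delta_T]$.

Choose $B\in\Fc_{T/2}$ with $P(B)=1/2$, and let $\delta_t=n\,{\bf 1}_B{\bf 1}_{\{t>T/2\}}$. As $n\to\infty$, $\tilde Z_T\to0$ on $B$, so $E[\tilde Z_T^{1-\bar\eta}]>M$ for large $n$. For such $n$, no measure in $\Pc^0$ satisfies \eqref{foc}. Hence, with a prescribed bound $M$, the constraint $v(p)\le x$ in Proposition \ref{mult} cannot be replaced by affordability. In particular, the equivalence of the two constraints asserted in \cite[Proposition 3.1]{MMM} fails for this $\Pc^0$. Theorems \ref{main} and \ref{mp} still apply.
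\end{Example}

\section{Appendix}

\subsection{Proof of the two-sided estimate}\label{app1}

Let $\zeta=z^q-z^p$ and
\[
D_t=S^\delta_t(Y^q_t-Y^p_t)+\int_0^t\alpha S^\delta_s\big(U(q_s)-U(p_s)\big)ds .
\]
Then $D_0=J(q)-J(p)$ and $D_T=G(q)-G(p)$. By Girsanov's theorem, $W^p=W+\beta^{-1}\int z^p\,dt$ is a Brownian motion under $Q^p$. From \eqref{bsde}, the identity $|z^q|^2-|z^p|^2=|\zeta|^2+2\zeta'z^p$ and It\^o's formula,
\begin{align*}
dD&=S^\delta\zeta'dW^p+\frac{S^\delta}{2\beta}|\zeta|^2dt,\\
d\phi(D)&=e^{-kD}\Big(S^\delta\zeta'dW^p+\frac{S^\delta}2\Big(\frac1\beta-kS^\delta\Big)|\zeta|^2dt\Big).
\end{align*}
We have $kS^\delta\ge1/\beta$. So, under $Q^p$, $D$ is a local submartingale and $\phi(D)$ is a local supermartingale. Since $\sup_t|D_t|$ has all exponential moments under $P$, both processes are dominated by a variable in $L^2(P)\subset L^1(Q^p)$, and the word ``local'' can be dropped. As $\phi(y)\le y$,
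\[
E_{Q^p}[\phi(D_T)]\le\phi(D_0)\le D_0\le E_{Q^p}[D_T].
\]
This proves Proposition \ref{est}.\qed

\subsection{Proof of the maximum principle}\label{app2}

\emph{First step: the derivative of $J$.} We claim that, for $p,q\in\Aexp$,
\begin{equation}\label{grad}
J(q)-J(p)\ \le\ \lim_{\epsilon\downarrow0}\frac{J(p+\epsilon(q-p))-J(p)}{\epsilon}\ =\ \int\pi^p(q-p)\,d\mu\ \in(-\infty,\infty].
\end{equation}
Put $h_\epsilon=G(p+\epsilon(q-p))-G(p)$ for $0<\epsilon\le1$. As $\epsilon\downarrow0$, $h_\epsilon\to0$ a.s.\ by dominated convergence. By concavity of $u$ and monotone convergence,
\[
h_1\ \le\ h_\epsilon/\epsilon\ \uparrow\ \dot h:=\int S^\delta u'(p)(q-p)\,d\kappa\quad\text{a.s.}
\]
The function $\phi$ is increasing and concave, with $\phi(0)=0$ and $\phi'(0)=1$. Hence $\phi(h_\epsilon)/\epsilon$ also tends to $\dot h$, and it is bounded below by the $Q^p$-integrable variable $\phi(h_1)$. By \eqref{two}, the difference quotient in \eqref{grad} lies between $E_{Q^p}[\phi(h_\epsilon)/\epsilon]$ and $E_{Q^p}[\dot h]$. Fatou's lemma shows that it converges to $E_{Q^p}[\dot h]$, and the case $\epsilon=1$ gives the inequality in \eqref{grad}. Finally, $E_{Q^p}[\dot h]=\int\pi^p(q-p)\,d\mu$ by Fubini's theorem and conditioning on $\Fc_t$; these apply because $u'(p)(q-p)\ge u(q)-u(p)$.

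Since $\Ac(x)$ is convex, \eqref{grad} proves (i).

\emph{Second step: the Lagrangian.} We have $E_{\tilde P}[C(p)]=\int\tilde Zp\,d\mu$, and \eqref{foc} says that $\pi^{p^*}=\lambda\tilde Z$ $\mu$-a.e. If this equality holds, the inequality in \eqref{grad} shows that $p^*$ is a maximizer.

Conversely, let $p^*$ be a maximizer. By \eqref{grad},
\[
\int\pi^{p^*}(q-p^*)\,d\mu\ \le\ \lambda\int\tilde Z(q-p^*)\,d\mu
\]
for every $q\in\Aexp$ with $q-p^*$ bounded. For any progressive set $B$, the plan $q=p^*+{\bf 1}_B$ is in $\Aexp$ by \eqref{shift}. This gives $\pi^{p^*}\le\lambda\tilde Z$ a.e., and then $p^*>0$ a.e.\ by (A4). For $\epsilon>0$ and a progressive set $B\subset\{p^*\ge2\epsilon\}$, the plan $q=p^*-\epsilon{\bf 1}_B$ is in $\Aexp$, because $u(\epsilon)\le u(q)\le u(p^*)$ on $B$. This gives $\pi^{p^*}\ge\lambda\tilde Z$ a.e.\ on $\{p^*\ge2\epsilon\}$. Letting $\epsilon\downarrow0$ proves \eqref{foc}.\qed

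\end{document}
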